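\documentclass[12pt]{amsart}
\usepackage[text={500pt,650pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Strong replica symmetry: optimal rate and unperturbed models]{Strong replica symmetry in optimal Bayesian inference:\\ optimal rate and unperturbed models}
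\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the concentration of multioverlaps, with respect to both the posterior and the disorder, in optimal Bayesian inference. Barbier and Panchenko proved it, without a rate, for product priors and symmetric spins, after adding gaussian and exponential side observations. We show that if a model receives up to $s$ observations from a channel that sees the spins, and if its free entropy, with some test observations added, has variance at most $V\ge s$, then every multioverlap has variance $O(\sqrt V/s)$ on average over the number of observations. The prior and the base likelihood are arbitrary, and the rate is optimal for each number $n\ge2$ of replicas. The observations may be the usual gaussian perturbation, so that no exponential channel is needed. They may also be the data of the model itself. This gives strong replica symmetry with no perturbation at all for the binary perceptron and, for the multioverlaps seen by the likelihood, in spiked tensor models, sparse codes and block models. We also show that a local form of free entropy concentration is necessary and sufficient.
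\end{abstract}
\maketitle

\section{Introduction}

An inference problem in which the statistician knows how the data were produced is a spin glass of a special kind. The posterior is the Gibbs measure, the data are the quenched disorder, and the hidden signal is statistically indistinguishable from a replica. The last property places the model on its Nishimori line \cite{Nish}, where order parameters are expected to be nearly deterministic. For densely connected models, such as spiked matrices and generalised linear models, the order parameter is the overlap of two replicas. Its concentration under a small perturbation underlies proofs of the replica symmetric formulas for the mutual information \cite{LM,BM,BKMMZ}; see \cite{Bar} for matrix overlaps.

Models on sparse graphs require more. Their cavity equations involve the whole empirical distribution of the posterior marginals or, equivalently, the multioverlaps of any number of replicas. Fluctuations with respect to the posterior alone are controlled by the pinning lemma \cite{Mon,RT,CKPZ}. Concentration with respect to the disorder as well, called \emph{strong} replica symmetry, was established by Barbier and Panchenko \cite{BP}. They assume a product prior, symmetry among spins and concentration of the free entropy, and they add a gaussian channel and infinitely many exponential channels to the model. Their proof goes through the Franz--de Sanctis identities \cite{FdS} and the Aldous--Hoover representation of subsequential limits, and gives no rate.

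Dominguez and Mourrat gave a finitary version of this theorem \cite[Appendix C]{DM1} and applied it to the sparse stochastic block model \cite{DM1,DM2}, still with the perturbation. Chen and Issa \cite{CI} proved that, in tensor models with a gaussian side channel of positive strength, the two-replica overlap concentrates at the points where the limiting free energy is differentiable. Multioverlaps have also been controlled in ferromagnetic \cite{BCM} and log-concave \cite{BPS} models, using the special structure of those measures. The role of the product assumption was recently stressed in \cite{DB}, which studies a planted model with a correlated prior.

In this paper we prove a non-asymptotic inequality for all multioverlaps which improves on \cite{BP} in three ways. First, it gives a rate, and this rate is optimal. Second, it requires neither a product prior nor any symmetry. Third, it does not prescribe the perturbation. One informative channel with one scalar parameter is enough, and when the data consist of conditionally independent observations this channel can be the model itself. We then obtain statements about the true, unperturbed posterior. Auxiliary channels still appear in the hypothesis on the free entropy and in the proof, but not in the Gibbs measure that the conclusion describes.

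The starting point is that a few extra observations barely move the posterior marginals, so that the change they cause in the free entropy measures a fixed function of these marginals. Using side channels of varying strength to separate the multioverlaps is an idea of \cite{BP}. The stability of the marginals comes from the chain rule for mutual information, as in the pinning lemma, and from the tensorisation of the ``less noisy'' order between channels, see \cite{PW}. To reach the optimal rate we compare pairs of channels whose entropies nearly cancel, built from Chebyshev polynomials, and we adapt the number of extra observations to the local regularity of the mutual information.

\section{Setting and main results}

\subsection{Optimal Bayesian inference: base model and observations}

The signal $\sigma^*$ and the data $Y$ are random elements of standard Borel spaces, with an arbitrary joint law. The reader may think of $\sigma^*\in[-1,1]^N$. Hyperparameters are included in $Y$, which may also be empty. Let $G_0$ be the conditional law of $\sigma^*$ given $Y$.

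A \emph{channel} is a measurable family of probability densities $K(\,\cdot\mid\sigma)$ with respect to a probability measure $\nu$ on a standard Borel space. We assume throughout that
\begin{equation}\label{B}
\int K(z\mid\sigma)^2\,\nu(dz)\le b\quad\text{for all }\sigma .
\end{equation}
Given $(\sigma^*,Y)$, let $Z_1,Z_2,\ldots$ be i.i.d.\ with density $K(\,\cdot\mid\sigma^*)$. Let $\F_t$ be generated by $Y,Z_1,\ldots,Z_t$. The posterior given $\F_t$ is
\[
G_t(d\sigma)\propto\prod_{u\le t}K(Z_u\mid\sigma)\,G_0(d\sigma).
\]
Replicas $\sigma^1,\sigma^2,\ldots$ are independent samples from $G_t$, their average is $\la\,\cdot\,\ra_t$, and $\E$ averages all the disorder. The information carried by the observations and its increments are
\[
I_t:=I(\sigma^*;Z_1,\ldots,Z_t\mid Y),\qquad J_t:=I_{t+1}-I_t .
\]
The sequence $J_t$ is non-increasing with values in $[0,\ln b]$, see Section~\ref{sec:pred}.

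\subsubsection*{Multioverlaps}
Let $(A,da)$ be a standard probability space of indices, and let $\|\cdot\|$ be the norm of $L^2(A,da)$. An \emph{observable} is a measurable map $f:(a,\sigma)\mapsto f_a(\sigma)\in[-1,1]$. The multioverlap of $f_1,\ldots,f_n$ and its total variance are
\begin{equation}\label{R}
R:=\int\prod_{\ell\le n}f_{\ell,a}(\sigma^\ell)\,da,\qquad \Var_t(R):=\E\big\la(R-\E\la R\ra_t)^2\big\ra_t .
\end{equation}
With $a=i$ uniform in $\{1,\ldots,N\}$ and $f_{\ell,i}(\sigma)=\sigma_i^{r_\ell}$, this gives the multioverlaps of \cite{BP},
\[
R^{(r_1,\ldots,r_n)}_{1,\ldots,n}=\frac1N\sum_{i\le N}(\sigma_i^1)^{r_1}\cdots(\sigma_i^n)^{r_n},\qquad R_{1,\ldots,n}:=R^{(1,\ldots,1)}_{1,\ldots,n}.
\]
For a probability measure $\mu$ on signals, write $K_\mu:=\int K(\,\cdot\mid\sigma)\mu(d\sigma)$ and $\mu(f):=(\int f_a\,d\mu)_{a\in A}$. Given $\kappa\in(0,1]$, we call $f$ \emph{$\kappa$-visible} if
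\begin{equation}\label{vis}
D(K_\mu\,\|\,K_{\mu'})\ge\kappa\,\|\mu(f)-\mu'(f)\|^2\quad\text{for all }\mu,\mu',
\end{equation}
where $D$ is the relative entropy. This is a property of the channel only. The $\kappa$-visible observables form a symmetric convex set that contains the constants $\pm1$.

\subsubsection*{Free entropy}
Let $g$ be an observable and $\rho$ a centred probability measure on $[-1/2,1/2]$. A \emph{test observation} of type $(g,\rho)$ is a pair $(a,x)$ with conditional law $(1+xg_a(\sigma^*))\,da\,\rho(dx)$. For spin observables it is a noisy reading of one random spin. All observations in this paper are conditionally independent given $(\sigma^*,Y)$. The free entropy with $t$ observations and $k$ tests, measured relative to that of the base model, is
\[
F^{g,\rho}_{t,k}:=\ln\int\prod_{u\le t}K(Z_u\mid\sigma)\prod_{l\le k}\big(1+x_lg_{a_l}(\sigma)\big)\,G_0(d\sigma),\qquad F_t:=F^{g,\rho}_{t,0}.
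\]
Fix an integer $s\ge1$, let $\G$ be the convex hull of $\pm1,\pm f_1,\ldots,\pm f_n$, and set
\begin{equation}\label{V}
V:=s+\sup\big\{\Var F^{g,\rho}_{t,k}\ :\ t\le3s,\ k\le s,\ g\in\G,\ \rho\big\}.
\end{equation}
This is the counterpart of the quantity $Nv_N$ of \cite{BP}, with tests in place of exponential observations.

\subsection{Examples}\label{sec:ex}
Below, $W$ has i.i.d.\ standard gaussian entries, and the alphabets $\Sigma,\mathcal Y$ are finite. In each case \eqref{B} and \eqref{vis} hold with constants independent of $N$, as checked in the Appendix.

The \emph{gaussian side channel} is $Z=N^{-1/2}\sigma^*+W$ for Ising spins. Then $\sigma_i$ is visible, and $t$ observations are equivalent to $\sqrt\eps\,\sigma^*+W$ with $\eps=t/N$. For spins in $[-1,1]$ we take $Z=((2^rN)^{-1/2}(\sigma_i^*)^r+W_{ir})_{i\le N,r\ge1}$, and every power $\sigma_i^r$ is visible. These are the gaussian perturbations of \cite{BP}, with a single parameter $\eps$.

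In the next four examples the observations are the data of the model, and $t=\lfloor\alpha N\rfloor$.
\begin{enumerate}
\item[(a)] \emph{Generalised linear model.} Here $\sigma^*\in\{-1,1\}^N$ and $Z=(\xi,y)$, where $\xi\sim\mathcal N(0,\mathrm I_N)$ and $y\in\mathcal Y$ has law $p_{\rm out}(\,\cdot\mid\xi\cdot\sigma^*/\sqrt N)$. We assume $\E[\xi_1p_{\rm out}(y_0\mid\xi_1)]\ne0$ for some $y_0$. This includes the noiseless perceptron. The observable $\sigma_i$ is visible.
\item[(b)] \emph{Spiked tensor.} Here $\sigma^*\in[-1,1]^N$ and $Z=N^{-p/2}(\sigma^*)^{\otimes p}+W$, so $\alpha$ is the signal-to-noise ratio. The observable $\sigma_{i_1}\cdots\sigma_{i_p}$ on $A=\{1,\ldots,N\}^p$ is visible. Its multioverlaps are the powers $R_{1,\ldots,n}^p$.
\item[(c)] \emph{Sparse factor graph.} Here $\sigma^*\in\Sigma^N$ and $Z=(i_1,\ldots,i_p,y)$, with uniform indices and $y\in\mathcal Y$ drawn from a positive kernel $Q(\,\cdot\mid\sigma^*_{i_1},\ldots,\sigma^*_{i_p})$. The observables $Q(y\mid\sigma_{i_1},\ldots,\sigma_{i_p})$, $y\in\mathcal Y$, are visible.
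\item[(d)] \emph{Sparse block model.} Here $\sigma^*\in\Sigma^N$, $Q:\Sigma^2\to(0,1]$, and $Z$ has an independent Poisson number of edges, of mean $Q(\sigma_i^*,\sigma_j^*)/N^2$, on each ordered pair $(i,j)$. Superposing $t$ observations gives the Poisson block model with bounded average degree. The observable $Q(\sigma_i,\sigma_j)$ is visible.
\end{enumerate}
The \emph{Ising cases} of (c) and (d) are those with $\Sigma=\mathcal Y=\{-1,1\}$ and $Q=(1+\theta y\sigma_{i_1}\cdots\sigma_{i_p})/2$, respectively $Q=(1+\theta\sigma_i\sigma_j)/2$ and $p=2$, where $0<|\theta|<1$. They are the low-density generator matrix code and the two-community model. In both, $\sigma_{i_1}\cdots\sigma_{i_p}$ is visible.

\subsection{Main results}

\begin{theorem}[Multioverlap concentration]\label{Main}
Assume \eqref{B}, and let $R$ be the multioverlap of $\kappa$-visible observables $f_1,\ldots,f_n$, where $n\ge1$. There is a constant $C$, depending only on $b$ and $\kappa$, such that
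\begin{equation}\label{avg}
\frac1s\sum_{t=0}^{s-1}\Var_t(R)\le C\,200^n\,\frac{\sqrt V}{s}.
\end{equation}
Moreover, for all $0\le t\le s$ and $1\le k\le s$,
\begin{equation}\label{pt}
\Var_t(R)\le C\,200^n\Big(\frac{\sqrt V}{k}+\sqrt{J_t-J_{t+k}}\Big).
\end{equation}
\end{theorem}

The case $t=0$ of \eqref{pt} concerns the base model itself. It is strongly replica symmetric as soon as $J_0-J_k\to0$ for some $k\le s$ with $k\gg\sqrt V$.

\subsubsection*{The gaussian perturbation alone}
Take any prior on $\{-1,1\}^N$ or $[-1,1]^N$ and any likelihood, and add the gaussian side channel of strength $\eps$. Let $\eps_N\in(0,1]$ with $N\eps_N$ an integer. Let $v_N\ge1$ be such that the log-partition function has variance at most $Nv_N$ whenever $\eps\le4\eps_N$ and at most $N\eps_N$ tests of a common type $(g,\rho)$, $g\in\G$, are added.

\begin{corollary}[No exponential channel is needed]\label{Gauss}
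For $R=R_{1,\ldots,n}$ with Ising spins, or $R=R_{1,\ldots,n}^{(r_1,\ldots,r_n)}$ with soft spins,
\[
\frac1{\eps_N}\int_0^{\eps_N}\E\big\la(R-\E\la R\ra)^2\big\ra\,d\eps\le\frac{C\,200^n}{\eps_N}\sqrt{\frac{v_N}{N}} .
\]
Here $C$ is absolute in the first case and depends only on $\max_\ell r_\ell$ in the second. If the base model is one of {\rm(a)--(d)}, with $O(N)$ observations and i.i.d.\ spins of a fixed law, then $v_N$ can be taken bounded.
\end{corollary}

For bounded $v_N$ the right side vanishes when $\eps_N\gg N^{-1/2}$. For comparison, \cite{BP} gives the bound $O(\eps_N^{-4/3}N^{-1/3})$ for $n=2$, and no rate for $n\ge3$.

Concentration of multioverlaps describes the law of the spins. The next statement is a quantitative form of the corollaries of \cite{BP}, written for Ising spins.

\begin{corollary}[Decoupling and distribution of the marginals]\label{Dec}
Assume \eqref{B}, suppose that the spins are Ising and that $\sigma_i$ is $\kappa$-visible, and let $\eta=\sqrt V/s$. Let $i_1,\ldots,i_d$ be independent uniform sites, averaged over by $\E$, and let $X_j$ be the product of the spins of at most $n$ replicas at site $i_j$. Let $\zeta_t:=N^{-1}\sum_i\delta_{\la\sigma_i\ra_t}$. Then, with $C=C(b,\kappa)$ and $\mathcal W_1$ the Wasserstein distance,
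\[
\frac1s\sum_{t<s}\Big|\E\Big\la\prod_{j\le d}X_j\Big\ra_t-\prod_{j\le d}\E\la X_j\ra_t\Big|\le Cd^2\,200^n\eta,\qquad
\frac1s\sum_{t<s}\E\,\mathcal W_1(\zeta_t,\E\zeta_t)\le\frac{C}{\ln(2+1/\eta)} .
\]
\end{corollary}

\subsubsection*{Unperturbed models}
In the following theorem there is no side information and no hypothesis on the free entropy.

\begin{theorem}[Strong replica symmetry without perturbation]\label{Unpert}
Consider one of the models {\rm(a)--(d)}, with $Y$ empty and i.i.d.\ spins of a fixed law $P^*$. For any $n\ge1$, let $R$ be one of the following:
\begin{itemize}
\item $R_{1,\ldots,n}$ in {\rm(a)};
\item $R_{1,\ldots,n}^p$ in {\rm(b)} and in the Ising cases of {\rm(c), (d)};
\item $R_{1,\ldots,n}$ itself in these same three models, if $P^*$ has non-zero mean;
\item any multioverlap of the observables $Q$ in {\rm(c), (d)}.
\end{itemize}
Then for every $\alpha_0>0$ there is $C$, independent of $N$, such that
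\[
\int_0^{\alpha_0}\Var_{\lfloor\alpha N\rfloor}(R)\,d\alpha\le\frac C{\sqrt N}.
\]
If $N^{-1}I_{\lfloor\alpha N\rfloor}$ converges on an open interval to a function $\mathcal I$, then $\Var_{\lfloor\alpha N\rfloor}(R)\to0$ at every $\alpha$ where $\mathcal I$ is differentiable, hence at all but countably many points of the interval.
\end{theorem}

The limit $\mathcal I$ is known in many cases \cite{LM,BKMMZ,CKPZ}. The power $p$ cannot be removed in general. When $p$ is even and $P^*$ is symmetric, flipping one replica preserves the posterior and changes the sign of $R_{1,\ldots,n}$.

\subsubsection*{Optimality and necessity}
The rate in \eqref{avg} cannot be improved, even for product priors and symmetric spins. We make no claim that it is attained in each of the examples above.

\begin{theorem}[Optimality of the rate]\label{Opt}
For every $n\ge2$ there is $c>0$ with the following property. If $s\le cN$ and $\sqrt s/c\le w\le cs$, there is a base model with i.i.d.\ Ising spins, whose law is invariant under permutations of the sites, such that for the gaussian side channel
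\[
V\le w^2/c\qquad\text{and}\qquad\frac1s\sum_{t<s}\Var_t(R_{1,\ldots,n})\ge\frac{cw}{s}.
\]
\end{theorem}

If one only asks for convergence to zero, there is an exact criterion.

\begin{theorem}[A necessary and sufficient condition]\label{Iff}
Consider a sequence of models satisfying \eqref{B}, each with a $\kappa$-visible observable $f$, where $b$ and $\kappa$ are fixed. Let $R_n$ be the multioverlap of $n$ copies of $f$. Let $k=k_N\to\infty$ and $s=s_N$ satisfy $k=o(s)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $s^{-1}\sum_{t<s}\Var_t(R_n)\to0$ for every $n\ge2$;
\item[(ii)] $s^{-1}\sum_{t<s}\Var(F^{f,\rho}_{t,k}-F_t)=o(k^2)$ for every $\rho$.
\end{enumerate}
\end{theorem}

Our tests are not the auxiliary channels of \cite{BP}, so the assumptions $V=o(s^2)$ and that of \cite{BP} are not formally the same. For Ising spins the method also applies under the latter, provided that the gaussian channel is the stronger of the two perturbations. Recall the model of \cite{BP}. The gaussian strength is $\lambda_0\eps_N$, with $\lambda_0$ uniform in $[1/2,1]$. For each $r\ge1$ there is a Poisson number, of mean $k_N$, of observations $(i,y)$, where $i$ is uniform and $y$ is exponential of rate $1+\lambda_r\sigma_i^*$, with $\lambda_r\in[2^{-r-1},2^{-r}]$. Each adds $\ln(1+\lambda_r\sigma_i)-\lambda_ry\sigma_i$ to the Hamiltonian. Let $F^{\rm pert}(\lambda)$ be the resulting log-partition function.

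\begin{proposition}[The hypothesis of Barbier and Panchenko]\label{BPhyp}
Take any prior on $\{-1,1\}^N$ with $\Var(N^{-1}\sum_i\sigma_i^*)\to0$, and any likelihood. Suppose that $k_N\to\infty$, $k_N=o(N\eps_N)$ and $\sup_\lambda\Var F^{\rm pert}(\lambda)=o(k_N^2)$. Then $\E_{\lambda_0}\E\la(R_{1,\ldots,n}-\E\la R_{1,\ldots,n}\ra)^2\ra\to0$ for all $n\ge1$. This holds with the exponential observations, uniformly in $(\lambda_r)_{r\ge1}$, and also without them.
\end{proposition}

\subsubsection*{The Nishimori identity and other tools}
Given the observations, $\sigma^*$ is distributed as one more replica. We use this identity freely. We also use the Efron--Stein inequality \cite[Chapter 3]{BLM}: if $F$ is a function of independent variables and $F^{(u)}$ does not depend on the $u$th one, then $\Var F\le\sum_u\E(F-F^{(u)})^2$. We write $\sd$ for the standard deviation and $\|\cdot\|_2$ for the norm of $L^2(\P)$.

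\subsection{Outline of the paper}
Section~\ref{sec:main} proves Theorem~\ref{Main}, treating first the thermal and then the quenched fluctuations. Section~\ref{sec:unpert} bounds $V$ in the examples and proves Theorem~\ref{Unpert}. Section~\ref{sec:opt} deals with optimality and necessity, and Section~\ref{sec:cor} with the corollaries.

\section{The general case: proof of Theorem~\ref{Main}}\label{sec:main}

In this section $C$ depends only on $b$ and $\kappa$, and $\eta:=\sqrt V/s\ge s^{-1/2}$. For $g\in\G$ and a continuous function $\psi$ on $[-1,1]$, let
\[
m^t_a:=\la g_a(\sigma)\ra_t,\qquad\Phi_t(\psi):=\int\psi(m^t_a)\,da,\qquad\tn{\psi}^2:=\frac1s\sum_{t<s}\Var\Phi_t(\psi).
\]
The last expression defines a seminorm, bounded by $\|\psi\|_\infty$. We write $m^n$ for the $n$th power function. Thus $\Phi_t(m^n)$ is the Gibbs average of the multioverlap of $n$ copies of $g$.

\subsection{Predicting the next observation}\label{sec:pred}
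Let $p_t:=K_{G_t}$ be the density of $Z_{t+1}$ given $\F_t$, and put
\[
q_t:=\int p_t\ln p_t\,d\nu,\qquad\bar q_t:=\E q_t,\qquad\Delta_{t,k}:=\E[q_{t+k}\mid\F_t]-q_t .
\]
By convexity $\int p_t^2\,d\nu\le b$, so $0\le q_t\le\ln b$. Since $x\ln^2x\le1+x^2$, we also have
\begin{equation}\label{log2}
\int p_t\ln^2p_t\,d\nu\le1+b .
\end{equation}
As $p_t(z)$ is a martingale, $q_t$ is a submartingale, and $\Delta_{t,k}=\E[D(p_{t+k}\|p_t)\mid\F_t]$. In other words, $\Delta_{t,k}$ is the mutual information between one new observation and $k$ others, when the signal has law $G_t$. Moreover $J_t=\E\ln K(Z_1\mid\sigma^*)-\bar q_t$. Hence $\E\Delta_{t,k}=J_t-J_{t+k}$, and
\begin{equation}\label{easy}
\|\Delta_{t,k}\|_2^2\le(\ln b)\,(J_t-J_{t+k}).
\end{equation}
The optimal rate requires a bound that is linear in the increments of $\bar q$. Set $\bar q_u:=0$ for $u<0$.

\begin{lemma}[Fluctuations of the predictive information]\label{lem:Delta}
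For $0\le t\le s$ and $1\le k\le s$,
\[
\|\Delta_{t,k}\|_2\le\bar q_{t+2k}-\bar q_{t-k}+C\sqrt V/k .
\]
\end{lemma}

\begin{proof}
We have $F_{u+1}-F_u=\ln p_u(Z_{u+1})$, whose conditional mean given $\F_u$ is $q_u$. By the submartingale property,
\[
\E[q_{t+k}\mid\F_t]\le U:=k^{-1}\E[F_{t+2k}-F_{t+k}\mid\F_t],\qquad\E U\le\bar q_{t+2k},\qquad\sd U\le2\sqrt V/k .
\]
To bound $q_t$ from below we use an online-to-batch argument, in the spirit of \cite{CCG}. Suppose that $k\le t$, and let
\[
S:=\sum_{u=t-k}^{t-1}\Big(\ln p_u(Z_{u+1})-\int K(z\mid\sigma^*)\ln p_u(z)\,\nu(dz)\Big).
\]
The summands are martingale differences for the filtration generated by $\sigma^*$ and $\F_u$. By \eqref{log2}, $\E S^2\le(1+b)k\le(1+b)V$. Given $\F_t$, the integral in the $u$th summand has mean $\int p_t\ln p_u\,d\nu$, which is at most $q_t$ because $D(p_t\|p_u)\ge0$. Therefore
\[
q_t\ge L:=k^{-1}\big(F_t-F_{t-k}-\E[S\mid\F_t]\big),\qquad\E L\ge\bar q_{t-k},\qquad\sd L\le C\sqrt V/k .
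\]
If $k>t$, the same three inequalities hold with $L:=0$. In both cases $0\le\Delta_{t,k}\le U-L$, so $\|\Delta_{t,k}\|_2\le\E(U-L)+\sd U+\sd L$.
\end{proof}

\subsection{Comparison of channels and thermal fluctuations}
Call a test \emph{weak} if $\rho(\{0\})\ge1-\kappa$. The first step of the next proof is the standard tensorisation of the less noisy order \cite{PW}.

\begin{lemma}[Stability of the marginals]\label{lem:comp}
Let $\tilde m$ be the posterior mean of $g\in\G$ given $\F_t$ and at most $k$ weak tests for $g$, possibly with different measures $\rho$. Then
\[
\E\big[\|\tilde m-m^t\|^2\mid\F_t\big]\le\Delta_{t,k}/\kappa .
\]
\end{lemma}

\begin{proof}
Let $P_\mu$ be the law of a weak test when the signal has law $\mu$. Bounding relative entropy by the $\chi^2$-divergence and using \eqref{vis},
\begin{equation}\label{ln}
D(P_\mu\|P_{\mu'})\le\iint\frac{x^2(\mu(g_a)-\mu'(g_a))^2}{1+x\mu'(g_a)}\,da\,\rho(dx)\le\frac\kappa2\|\mu(g)-\mu'(g)\|^2\le D(K_\mu\|K_{\mu'}).
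\end{equation}
Work conditionally on $\F_t$, so that the signal has law $G_t$. Let $Z,Z'$ be new observations from $K$, let $O$ be a weak test, and let $B$ be any collection of other observations. Apply \eqref{ln} to the posteriors $\mu$ given $(B,Z)$ and $\mu'$ given $B$, and average. This gives $I(Z;O\mid B)\le I(Z;Z'\mid B)$, and thus $I(Z;B,O)\le I(Z;B,Z')$.

Replacing the tests $O_1,\ldots,O_l$ one at a time by observations from $K$, we get $I(Z;O_1,\ldots,O_l)\le\Delta_{t,l}\le\Delta_{t,k}$. Finally, if $\tilde G$ is the posterior given the tests, then \eqref{vis} gives
\[
I(Z;O_1,\ldots,O_l)=\E D(K_{\tilde G}\|K_{G_t})\ge\kappa\,\E\|\tilde m-m^t\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Thermal fluctuations]\label{lem:th}
We have $\E\la(R-\la R\ra_t)^2\ra_t\le Cn\sqrt{J_t-J_{t+1}}$. The average of the left side over $t<s$ is at most $Cn/\sqrt s$.
\end{lemma}

\begin{proof}
Let $g=f_\ell$, and let $\Gamma_{aa'}$ be the covariance of $g_a$ and $g_{a'}$ under $G_t$. Take one test $(a,x)$ with $\rho=(1-\kappa)\delta_0+\kappa(\delta_{1/2}+\delta_{-1/2})/2$. Given $\F_t$ it has density $1+xm^t_a$, and it changes $m^t_{a'}$ by $x\Gamma_{aa'}/(1+xm^t_a)$. Lemma~\ref{lem:comp} yields
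\[
\frac\kappa6\iint\Gamma_{aa'}^2\,da\,da'\le\frac{\Delta_{t,1}}\kappa .
\]
When the other replicas are fixed, $R=\int c_ag_a(\sigma^\ell)\,da$ with $|c_a|\le1$. Its variance in $\sigma^\ell$ is thus at most $(\iint\Gamma^2)^{1/2}\le C\Delta_{t,1}^{1/2}$. The Efron--Stein inequality over the $n$ replicas and Jensen's inequality give the first claim. The second follows from $\sum_t(J_t-J_{t+1})\le\ln b$.
\end{proof}

\subsection{Quenched fluctuations}
Let $h(u):=(1+u)\ln(1+u)$ and
\begin{equation}\label{phi}
\varphi_\rho(m):=\int h(xm)\,\rho(dx)=\sum_{n\ge2}\frac{(-m)^n}{n(n-1)}\int x^n\rho(dx).
\end{equation}
If the posterior mean of $g$ is $\tilde m$, one more test of type $(g,\rho)$ has density $1+x\tilde m_a$ and adds $\ln(1+x\tilde m_a)$ to the free entropy. The conditional mean of this increment is $\int\varphi_\rho(\tilde m_a)\,da$.

The important feature of the next bound is that its last term only involves the \emph{difference} of two such functions.

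\begin{lemma}[Exchanging two tests]\label{lem:swap}
Let $\psi=\varphi_{\rho_+}-\varphi_{\rho_-}$. For $0\le t\le s$ and $1\le k\le s$,
\[
\sd\Phi_t(\psi)\le C\Big(\frac{\sqrt V}k+\|\psi''\|_\infty\|\Delta_{t,k}\|_2\Big).
\]
\end{lemma}

\begin{proof}
Replacing $\rho_\pm$ by $(1-\kappa)\delta_0+\kappa\rho_\pm$ multiplies $\psi$ by $\kappa$, so we may assume that both tests are weak. We use Lindeberg's replacement scheme. Let $\Lambda_l$ be the conditional mean, given $\F_t$, of the free entropy with $l$ tests of type $\rho_+$ and $k-l$ of type $\rho_-$. Then $\sd\Lambda_0$ and $\sd\Lambda_k$ are at most $\sqrt V$.

Let $\tilde m$ be the posterior mean with $l$ tests of type $\rho_+$ and $k-l-1$ of type $\rho_-$. Adding one test of either type to this model, we find
\[
\Lambda_{l+1}-\Lambda_l=\E\Big[\int\psi(\tilde m_a)\,da\,\Big|\,\F_t\Big].
\]
Expand $\psi$ around $m^t_a$. The linear term disappears because $\E[\tilde m\mid\F_t]=m^t$, and Lemma~\ref{lem:comp} controls the remainder. Summing over $l<k$,
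\[
\Big|\frac{\Lambda_k-\Lambda_0}k-\Phi_t(\psi)\Big|\le\frac{\|\psi''\|_\infty}{2\kappa}\Delta_{t,k},
\]
and the claim follows.
\end{proof}

We will choose $k$ depending on $t$, by means of a Vitali covering argument.

\begin{lemma}[Choice of the scale]\label{lem:cover}
Let $\varpi$ be a positive measure on $\Z$ of total mass at most $\beta\le1$, and let $w\ge1$. Then
\[
\sum_{t=0}^{s-1}\ \min_{1\le k\le s}\Big(\frac wk+\varpi\big((t-k,t+2k]\big)\Big)^2\le208\,w\beta+\frac{4w^2}s .
\]
\end{lemma}

\begin{proof}
Let $k(t)$ be the smallest $k\le s$ with $\varpi((t-k,t+2k])\ge w/k$. If there is none, the choice $k=s$ bounds the summand by $4w^2/s^2$. Otherwise the summand is at most $16w^2/k(t)^2$: take $k=k(t)-1$ if $k(t)\ge2$, and take $k=1$ and use $\beta\le w$ if $k(t)=1$.

Among the $t$ for which $k(t)$ exists, select $t_1$ with $k(t_1)$ minimal. Discard every $t$ whose interval $(t-k(t),t+2k(t)]$ meets that of $t_1$, and repeat. The selected intervals are disjoint, so $\sum_jw/k(t_j)\le\beta$. If $t$ is discarded at step $j$, then $k(t)\ge k(t_j)$ and $|t-t_j|\le3k(t)$. Since $\sum_{d\in\Z}\max(k,|d|/3)^{-2}\le13/k$ for every integer $k\ge1$,
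\[
\sum_t\frac{16w^2}{k(t)^2}\le208\,w\sum_j\frac w{k(t_j)}\le208\,w\beta .\qedhere
\]
\end{proof}

\subsection{Concentration of multioverlaps}
For $j\ge2$, let $\rho_j^\pm$ be the law of $\frac12\cos\vartheta$ when $\vartheta\in[0,\pi]$ has density $(1\pm\cos j\vartheta)/\pi$. These measures are centred. Put $\psi_j:=\varphi_{\rho_j^+}-\varphi_{\rho_j^-}$ and $\beta_j:=9\cdot3^{-j}\le1$.

\begin{lemma}[Monomials as combinations of entropies]\label{lem:cheb}
On $[-1,1]$ we have $|\psi_j''|\le\beta_j$ and $|\psi_j|\le\beta_j$. For every $n\ge2$ there are real numbers $\gamma_{j,n}$ such that, uniformly on $[-1,1]$,
\[
m^n=\sum_{j\ge n}\gamma_{j,n}\psi_j(m),\qquad\text{and}\qquad\sum_{j\ge n}|\gamma_{j,n}|\sqrt{\beta_j}\le C\,5^n .
\]
\end{lemma}

\begin{proof}
Let $T_j$ be the Chebyshev polynomials, and let $E_r$ be the filled ellipse with foci $\pm1$ and semi-axes $(r\pm r^{-1})/2$. We recall two classical facts \cite[Chapter 8]{Tref}. We have $|T_j|\le r^j$ on $E_r$. If a function is analytic near $E_r$ and bounded by $M$ on it, then its $j$th Chebyshev coefficient is at most $2Mr^{-j}$ in modulus, so its Chebyshev series converges to it locally uniformly inside $E_r$.

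By definition,
\[
\psi_j(m)=\frac2\pi\int_0^\pi h\Big(\frac{m\cos\vartheta}2\Big)\cos j\vartheta\,d\vartheta
\]
is the $j$th Chebyshev coefficient of $y\mapsto h(my/2)$. Likewise $\psi_j''(m)$ is that of $y\mapsto(y/2)^2/(1+my/2)$. On $E_3$ we have $|y|\le5/3$, so both functions are analytic near $E_3$ and the second is bounded by $25/6$ on it. This gives $|\psi_j''|\le\beta_j$. The bound on $\psi_j$ follows because $\psi_j(0)=\psi_j'(0)=0$.

Let $c_{j,n}$ be the coefficient of $y^n$ in $T_j$, which vanishes for $j<n$. The disc of radius $5/12$ lies in $E_{3/2}$, so Cauchy's estimate gives $|c_{j,n}|\le(12/5)^n(3/2)^j$. Comparing the coefficients of $y^n$ in the Chebyshev series of $h(my/2)$,
\[
\frac{(-m/2)^n}{n(n-1)}=\sum_{j\ge n}c_{j,n}\psi_j(m).
\]
With $\gamma_{j,n}:=(-2)^nn(n-1)c_{j,n}$ we obtain
\[
\sum_{j\ge n}|\gamma_{j,n}|\sqrt{\beta_j}\le3n^2\Big(\frac{24}5\Big)^n\sum_{j\ge n}\Big(\frac{\sqrt3}2\Big)^j\le24\,n^2\Big(\frac{12\sqrt3}5\Big)^n\le C\,5^n .
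\]
Uniform convergence follows from $|\psi_j|\le\sqrt{\beta_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
If $n=1$, add the observable $f_2\equiv1$, which changes neither $R$ nor $\G$. So let $n\ge2$, and fix $g\in\G$. Lemmas~\ref{lem:Delta}, \ref{lem:swap} and \ref{lem:cheb} give, for all $t<s$ and $k\le s$,
\[
\sd\Phi_t(\psi_j)\le C\Big(\frac{\sqrt V}k+\beta_j(\bar q_{t+2k}-\bar q_{t-k})\Big).
\]
Apply Lemma~\ref{lem:cover} with $w=\sqrt V$ and $\varpi(\{u\})=\beta_j(\bar q_u-\bar q_{u-1})/(1+\ln b)$. We get $\tn{\psi_j}^2\le C(\beta_j\eta+\eta^2)$. We also have $\tn{\psi_j}^2\le\beta_j^2$. Using the first bound when $\eta\le\beta_j$ and the second otherwise,
\[
\tn{\psi_j}\le C\sqrt{\beta_j\eta}.
\]
By Lemma~\ref{lem:cheb} and the triangle inequality,
\begin{equation}\label{mono}
\tn{m^n}\le C\,5^n\sqrt\eta .
\end{equation}

For $e\in\{-1,1\}^n$, let $g^e:=n^{-1}\sum_\ell e_\ell f_\ell\in\G$, and let $\Phi^e_t$ be the corresponding functional. The polarisation identity gives
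\begin{equation}\label{pol}
\la R\ra_t=\int\prod_{\ell\le n}\la f_{\ell,a}\ra_t\,da=\frac{n^n}{n!}\,2^{-n}\sum_{e}e_1\cdots e_n\,\Phi_t^e(m^n).
\end{equation}
Since $n^n/n!\le\exp(n)$ and $25\exp(2)<200$, it follows from \eqref{mono} that $s^{-1}\sum_{t<s}\Var\la R\ra_t\le C\,200^n\eta$. Adding the thermal fluctuations of Lemma~\ref{lem:th} proves \eqref{avg}.

For \eqref{pt}, multiply the bound of Lemma~\ref{lem:swap} by the bound $\sd\Phi_t(\psi_j)\le\beta_j$, and use \eqref{easy}. This gives
\[
\Var\Phi_t(\psi_j)\le C\beta_j\Big(\frac{\sqrt V}k+\sqrt{J_t-J_{t+k}}\Big).
\]
We conclude in the same way with Lemma~\ref{lem:cheb}, \eqref{pol} and Lemma~\ref{lem:th}, since $J_t-J_{t+1}\le J_t-J_{t+k}$.
\end{proof}

\section{The case of unperturbed models: proof of Theorem~\ref{Unpert}}\label{sec:unpert}

\subsection{Concentration of the free entropy}
Call a channel \emph{$L$-local} if, whenever $\sigma$ and $\sigma'$ differ at one site, its outputs $Z$ under $\sigma$ and $Z'$ under $\sigma'$ can be coupled so that
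\[
\E\sup_\tau\big|\ln K(Z\mid\tau)-\ln K(Z'\mid\tau)\big|\le L/N .
\]

\begin{lemma}[Variance of the free entropy]\label{lem:var}
Let $O_1,\ldots,O_d$ come from channels $K_1,\ldots,K_d$ satisfying \eqref{B}, and let $F:=\ln\int\prod_uK_u(O_u\mid\sigma)\,G_0(d\sigma)$. Then
\[
\E\Var(F\mid\sigma^*,Y)\le(1+b)d .
\]
If in addition $Y$ is empty, the spins are independent and the channels are $L$-local, then $\Var F\le(1+b)d+L^2d^2/N$.
\end{lemma}

\begin{proof}
Let $F^{(u)}$ be the free entropy without $O_u$. Then $F-F^{(u)}$ is the logarithm of the density of $O_u$ given $Y$ and the other observations, evaluated at $O_u$. As in \eqref{log2}, its second moment is at most $1+b$. The Efron--Stein inequality, applied conditionally on $(\sigma^*,Y)$, gives the first claim. Under the additional assumptions, changing one spin changes $\E[F\mid\sigma^*]$ by at most $Ld/N$. Hence $\Var\E[F\mid\sigma^*]\le L^2d^2/N$.
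\end{proof}

Tests satisfy \eqref{B} with $b=5/4$. The following channels are local, with $L$ independent of $N$.
\begin{itemize}
\item The gaussian side channels and (b) have the form $Z=H(\sigma)+W$. With the same noise $W$, the difference of log-likelihoods is $(H(\sigma)-H(\sigma'))\cdot H(\tau)=O(1/N)$.
\item In (c), the log-likelihood is bounded and the two output laws are at total variation distance $O(1/N)$. The same holds for a test if $\int|g_a(\sigma)-g_a(\sigma')|\,da=O(1/N)$, which is the case for all observables used in the examples.
\item In (d), the two Poisson processes can be coupled so that they differ by at most $2/N$ edges on average. Each edge changes the log-likelihood by at most $\max|\ln Q|$.
\end{itemize}

Model (a) is handled by a gauge transformation. We may assume that $P^*$ charges both $1$ and $-1$, since otherwise the posterior is a point mass and everything is elementary. Consider $O(N)$ observations from (a), from the gaussian side channel and from tests with $g_i$ a function of $\sigma_i$. When $\sigma_i^*$ is flipped, flip also the $i$th coordinate of every vector $\xi$, of every gaussian observation, and of the integration variable $\sigma$. The likelihood of the first two kinds of observations is unchanged, and the prior changes by a bounded factor. The tests can be coupled so that only those at site $i$ are affected. There are $O(1)$ of them on average, and each contributes at most $\ln3$. So $\E[F\mid\sigma^*]$ again has bounded differences.

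Together with Lemma~\ref{lem:var}, this shows that for i.i.d.\ spins of a fixed law
\begin{equation}\label{ON}
\Var F=O(N)
\end{equation}
in each of (a)--(d), with $O(N)$ observations, gaussian side observations and tests.

\subsection{Concentration of multioverlaps}
\begin{proof}[Proof of Theorem~\ref{Unpert}]
Take $s=\lceil\alpha_0N\rceil$, so that $V=O(N)$ by \eqref{ON}. In the first, second and fourth cases, $R$ is a multioverlap of visible observables, and \eqref{avg} gives
\[
\int_0^{\alpha_0}\Var_{\lfloor\alpha N\rfloor}(R)\,d\alpha\le\frac1N\sum_{t<s}\Var_t(R)\le\frac C{\sqrt N}.
\]
Suppose next that $\mathcal I$ is differentiable at $\alpha\in(0,\alpha_0)$. Let $t=\lfloor\alpha N\rfloor$ and $k=\lfloor\delta N\rfloor$ with $\delta>0$ small. By monotonicity, $J_t\le(I_t-I_{t-k})/k$ and $J_{t+k}\ge(I_{t+2k}-I_{t+k})/k$. Therefore
\[
\limsup_{N\to\infty}(J_t-J_{t+k})\le\frac{\mathcal I(\alpha)-\mathcal I(\alpha-\delta)}\delta-\frac{\mathcal I(\alpha+2\delta)-\mathcal I(\alpha+\delta)}\delta .
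\]
The right side tends to $0$ with $\delta$, and $\sqrt V/k\to0$ for fixed $\delta$. So \eqref{pt} gives $\Var_t(R)\to0$. As $\mathcal I$ is concave, it is differentiable outside a countable set.

In the third case, let $\mathsf m\ne0$ be the mean of $P^*$ and $\hat\sigma:=N^{-1}\sum_i\sigma_i$. The observable $\sigma_{i_1}\hat\sigma^{p-1}$ is the average of $\sigma_{i_1}\cdots\sigma_{i_p}$ over $i_2,\ldots,i_p$. By Jensen's inequality it is visible and its tests are local. Both conclusions thus hold for its multioverlap $R_{1,\ldots,n}\prod_\ell(\hat\sigma^\ell)^{p-1}$. By the Nishimori identity, $\E\la(\hat\sigma^\ell-\mathsf m)^2\ra_t\le1/N$. So this multioverlap differs from $\mathsf m^{n(p-1)}R_{1,\ldots,n}$ by $O(N^{-1/2})$ in $L^2$, which finishes the proof.
\end{proof}

\section{Optimality and necessity: proof of Theorems~\ref{Opt} and~\ref{Iff}}\label{sec:opt}

\subsection{A phase transition at a random location}
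The data will be a list of candidates that contains the signal. Its length is random, and so is the time at which the signal is identified.

\begin{proof}[Proof of Theorem~\ref{Opt}]
We take $c$ small in terms of $n$. The assumptions then force $w$, $s$ and $N$ to be large. Let $P$ be the law of $N$ i.i.d.\ Ising spins of mean $1/2$, and define the information density
\[
\iota_t(\sigma):=\ln\frac{\prod_{u\le t}K(Z_u\mid\sigma)}{\int\prod_{u\le t}K(Z_u\mid\tau)\,P(d\tau)} .
\]
Let $t\le N$ and $\eps=t/N$. Then $\iota_t(\sigma^*)$ is a sum of $N$ i.i.d.\ terms, the $i$th being bounded by $2|\eps\sigma_i^*+\sqrt\eps W_i|$. Hence $\Var\iota_t(\sigma^*)\le8t$. The derivative in $\eps$ of the mutual information of one spin is half its minimum mean-square error \cite{GSV}. So the increments of $t\mapsto\E\iota_t(\sigma^*)$ lie in $[c_0,1/2]$ for an absolute constant $c_0>0$. Put
\[
t_0:=\lfloor s/2\rfloor,\qquad I:=\E\iota_{t_0}(\sigma^*)\in[w,s/4],\qquad M_1:=\lceil e^{I-w}\rceil,\qquad M_2:=\lceil e^{3w}\rceil M_1 .
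\]
Then $M_1\le2e^{I-w}$ and $e^{I+2w}\le M_2\le e^s$. Choose $M$ uniformly in $\{M_1,M_2\}$, let $Y=(M,\tau^1,\ldots,\tau^M)$ with $\tau^j$ i.i.d.\ of law $P$, and let $\sigma^*=\tau^{j^*}$ with $j^*$ uniform. The prior is $P$ and the model is symmetric among sites.

\smallskip\noindent\emph{The free entropy.} Let $O$ be a collection of at most $3s$ gaussian observations and $s$ tests, and let $F$ be its free entropy. By Lemma~\ref{lem:var}, $\E\Var(F\mid\sigma^*,Y)\le Cs$. Given $M$ and $j^*$, the quantity $\E[F\mid\sigma^*,Y]$ is a function of the $N$ independent columns $(\tau_i^j)_{j\le M}$. Change the $i$th column, keeping the gaussian noise and the tests at other sites. The log-likelihood of every candidate changes by at most $2\eps+2\sqrt\eps|W_i|$, where $\eps\le3s/N$, plus $\ln3$ for each test at site $i$. The mean of this bound is at most $C\sqrt{s/N}$, so the columns contribute at most $Cs$ to the variance. By symmetry $j^*$ contributes nothing.

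It remains to compare the two values of $\E[F\mid M]$. Since $e^F$ is the density of $O$ given $Y$, each is the mutual information between the list and $O$, plus a term that depends only on the law of $O$, and hence not on $M$. Cut the long list into $\lceil e^{3w}\rceil$ blocks of length $M_1$. Revealing the block that contains $j^*$ turns it into a short list, up to irrelevant candidates. The two mutual informations therefore differ by at most $\ln\lceil e^{3w}\rceil$. Altogether $V\le C(s+w^2)\le w^2/c$.

\smallskip\noindent\emph{The multioverlap.} Let $t_0\le t\le t_0+w$. By Chebyshev's inequality, the event $\mathcal E:=\{I-w/2\le\iota_t(\sigma^*)\le I+w\}$ has probability at least $1-32c^2$. The replicas are $\tau^{j_1},\ldots,\tau^{j_n}$, where the indices are sampled with weights $\mathsf p_j\propto e^{\iota_t(\tau^j)}$.

Suppose that $M=M_1$. For $j\ne j^*$, the variable $e^{\iota_t(\tau^j)}$ has mean $1$ given $\sigma^*$ and the observations. So
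\[
\P(j_1\ne j^*)\le32c^2+M_1e^{-I+w/2}\le32c^2+2e^{-w/2}.
\]
With probability at least $1/2$, all replicas then equal $\sigma^*$ and $R_{1,\ldots,n}\ge7/16$. Indeed, when they equal $\sigma^*$ the multioverlap is $1$ or $N^{-1}\sum_i\sigma_i^*$, according to the parity of $n$.

Suppose that $M=M_2$. Let $\E_0$ refer to the law under which the list and the observations keep their marginals but are independent. Then
\[
\E\,\mathsf p_{j^*}\mathbf 1_{\mathcal E}\le\frac1{M_2}\E_0\sum_j\mathsf p_j\,e^{\iota_t(\tau^j)}\mathbf 1\{\iota_t(\tau^j)\le I+w\}\le e^{-w}.
\]
By the Nishimori identity, $\P(j_1=j_2)=\P(j_1=j^*)\le32c^2+e^{-w}$. The multioverlap of $n$ distinct fixed candidates has mean $2^{-n}\le1/4$. By Hoeffding's inequality and a union bound, all such multioverlaps are at most $5/16$, except with probability $e^{ns-N/512}$. So $R_{1,\ldots,n}\le5/16$ with probability at least $1/2$.

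Thus $R_{1,\ldots,n}$ lies above $7/16$ and below $5/16$ with probability at least $1/4$ each. This gives $\Var_t(R_{1,\ldots,n})\ge2^{-10}$ for at least $w$ values of $t<s$.
\end{proof}

\subsection{The criterion}
When no rate is sought, Lemma~\ref{lem:comp} can be replaced by the following variant of the pinning argument \cite{Mon,RT}.

\begin{lemma}[Stability under any side information]\label{lem:stab}
Let $O$ be conditionally independent of $(Z_u)$ given $(\sigma^*,Y)$. Let $\tilde m^t$ be the posterior mean of a $\kappa$-visible observable given $\F_t$ and $O$. Then
\[
\sum_{t<s}\E\|\tilde m^t-m^t\|^2\le I(\sigma^*;O\mid Y)/\kappa .
\]
\end{lemma}

\begin{proof}
By \eqref{vis}, $\kappa\,\E\|\tilde m^t-m^t\|^2\le I(Z_{t+1};O\mid\F_t)$. By the chain rule these terms add up to $I(Z_1,\ldots,Z_s;O\mid Y)$, which is at most $I(\sigma^*;O\mid Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Iff}]
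Take $g=f$, and let $\CC$ be the set of $\psi\in C[-1,1]$ with $\tn\psi\to0$. This is a closed linear subspace. By Lemma~\ref{lem:th}, (i) says that $m^n\in\CC$ for all $n\ge2$. By \eqref{phi} and Lemma~\ref{lem:cheb}, this is equivalent to $\varphi_\rho\in\CC$ for all $\rho$.

Let $m^{t,l}$ be the posterior mean given $\F_t$ and $l$ tests. Then $F^{f,\rho}_{t,k}-F_t$ equals $\sum_{l<k}\int\varphi_\rho(m^{t,l}_a)\,da$ plus a martingale with $k$ bounded increments. The tests carry information at most $k\ln(5/4)$, and $\varphi_\rho$ is $1$-Lipschitz. So Lemma~\ref{lem:stab} gives
\[
\frac1s\sum_{t<s}\E\Big(\frac{F^{f,\rho}_{t,k}-F_t}k-\Phi_t(\varphi_\rho)\Big)^2\le C\Big(\frac1k+\frac ks\Big)\to0 .
\]
Hence (ii) is also equivalent to $\varphi_\rho\in\CC$ for all $\rho$.
\end{proof}

\section{Proof of the corollaries and of Proposition~\ref{BPhyp}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{Gauss}]
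Let $s=N\eps_N$, and write $\eps=(t+\tau)/N$ with $t$ an integer and $\tau\in[0,1)$. For fixed $\tau$, include a gaussian observation of strength $\tau/N$ in $Y$. The model of strength $\eps$ is then $G_t$. Each $F_{t,k}^{g,\rho}$ is a difference of two log-partition functions, so $V\le s+4Nv_N\le5Nv_N$. Apply \eqref{avg} and integrate over $\tau$. The last assertion is \eqref{ON}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Dec}]
Averaging $X_j$ over $i_j$ gives a multioverlap $R^j$. Take all moments under $\E\la\,\cdot\,\ra_t$. For variables bounded by $1$, the standard deviation of a product is at most the sum of the standard deviations. Removing one factor at a time and using Cauchy--Schwarz,
\[
\Big|\E\Big\la\prod_jR^j\Big\ra_t-\prod_j\E\la R^j\ra_t\Big|\le\Big(\sum_j\sqrt{\Var_t(R^j)}\Big)^2\le d\sum_j\Var_t(R^j).
\]
The first claim follows from \eqref{avg}.

By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ vanishing at $0$ is uniformly within $C/d$ of a polynomial of degree $d$. This polynomial is bounded by a constant, so its Chebyshev expansion shows that its coefficients are at most $C^d$. Therefore
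\[
\mathcal W_1(\zeta_t,\E\zeta_t)\le\frac Cd+C^d\sum_{n\le d}\big|\la R_{1,\ldots,n}\ra_t-\E\la R_{1,\ldots,n}\ra_t\big| .
\]
By \eqref{avg}, the mean of the right side, averaged over $t$, is at most $C/d+C^d\sqrt\eta$ for a larger $C$. Take $d$ to be a small multiple of $\ln(1/\eta)$. If $\eta$ is not small the claim is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{BPhyp}]
Let $\F$ be generated by $Y$ and the gaussian channel, let $m_i=\E[\sigma_i^*\mid\F]$, and let $\Phi(\psi)=N^{-1}\sum_i\psi(m_i)$. Let $\CC$ be the closed subspace of those $\psi\in C[-1,1]$ with $\E_{\lambda_0}\Var\Phi(\psi)\to0$. It contains the affine functions, by the assumption on the prior.

The relative entropy of the exponential law of rate $1+u$ with respect to that of rate $1$ is at most $2u^2$ for $|u|\le1/2$. So the exponential observations carry information $O(k_N)$. Discretise $\eps$ as in the proof of Corollary~\ref{Gauss}. On average over $\lambda_0$, Lemma~\ref{lem:stab} shows that these observations change $m$ by $O(k_N/(N\eps_N))=o(1)$ in mean square. Lemma~\ref{lem:th} shows that thermal fluctuations vanish with or without them. It therefore suffices to prove that $\CC$ contains all polynomials.

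For $0\le\lambda\le1/2$, let
\[
\ell_\lambda(y,m):=\frac{1+m}2(1+\lambda)e^{-\lambda y}+\frac{1-m}2(1-\lambda)e^{\lambda y},\qquad\chi_\lambda(m):=\int_0^\infty\ell_\lambda\ln\ell_\lambda\,e^{-y}\,dy .
\]
The function $\chi_\lambda$ is Lipschitz, and it plays for an exponential observation the role of $\varphi_\rho$ for a test. Let $F^{(r)}$ be the log-partition function without the $r$th family, and let $\Pi$ be the Poisson size of that family. Adding its members one by one,
\[
\E[F^{\rm pert}(\lambda)-F^{(r)}\mid\F]=\sum_{l\ge0}\P(\Pi>l)\,\E\Big[\frac1N\sum_i\chi_{\lambda_r}(m_i^{(l)})\,\Big|\,\F\Big].
\]
Here $m^{(l)}$ is the posterior mean when the $r$th family has $l$ members, in which case the exponential observations carry information $O(k_N+l)$. We have $\sum_l\P(\Pi>l)=k_N$ and $\sum_ll\,\P(\Pi>l)=k_N^2/2$. By Lemma~\ref{lem:stab}, the right side is thus $k_N(\Phi(\chi_{\lambda_r})+o(1))$ in $L^2$ under $\E_{\lambda_0}\E$. Subtract this identity at $\lambda_r=2^{-r-1}$ from the one at $\lambda_r=2^{-r}$. The term $F^{(r)}$ cancels, and the hypothesis on $F^{\rm pert}$ gives
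\begin{equation}\label{chi}
\chi_\lambda-\chi_{\lambda/2}\in\CC\quad\text{for }\lambda=2^{-r},\ r\ge1 .
\end{equation}

As in \cite{BP}, we now expand at $\lambda=0$. We have $|\partial_\lambda^d\ell_\lambda|\le C_d(1+y)^d\ell_\lambda$, $\ell_\lambda\le2e^{y/2}$ and $|\ln\ell_\lambda|\le1+y$. So every $\lambda$-derivative of $\chi_\lambda(m)$ is bounded, uniformly in $m$. Moreover $\ell_\lambda=1+\lambda m(1-y)+O(\lambda^2)$ is affine in $m$ and has integral $1$ against $e^{-y}dy$. Hence, for every $d$,
\[
\chi_\lambda=\sum_{n=2}^d\lambda^nP_n+O(\lambda^{d+1})
\]
uniformly on $[-1,1]$, where $P_n$ is a polynomial of degree at most $n$. Its coefficient of $m^n$ is $\int_0^\infty(y-1)^ne^{-y}dy/(n(n-1))$. The integral is the number of derangements of $n$ objects, which is positive. Letting $r\to\infty$ in \eqref{chi} and using that $\CC$ is closed, we find by induction that every $P_n$ belongs to $\CC$. Together with the affine functions, these span all polynomials.
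\end{proof}

\section*{Appendix}

\subsection*{Proof of \eqref{B} and \eqref{vis} in the examples}
We use the variational inequality $D(P\|P')\ge\E_PX-\ln\E_{P'}e^X$. If $\ln\E_{P'}e^{\lambda(X-\E_{P'}X)}\le c\lambda^2$ for all real $\lambda$, it gives
\begin{equation}\label{DV}
D(P\|P')\ge(\E_PX-\E_{P'}X)^2/(4c).
\end{equation}

\subsubsection*{Gaussian side channels and model {\rm(b)}}
Here $Z=H(\sigma)+W$ with Euclidean norm $|H(\sigma)|\le1$. Taking for $\nu$ the law of $W$, we get $\int K^2d\nu=e^{|H|^2}\le e$. For a unit vector $u$, Hoeffding's lemma shows that $X=u\cdot Z$ satisfies the condition above with $c=1$. Optimising over $u$ gives $D(K_\mu\|K_{\mu'})\ge|\mu(H)-\mu'(H)|^2/4$. So $\kappa=1/4$ for the Ising side channel and for (b), and $\kappa=2^{-r}/4$ for the power $\sigma_i^r$ of a soft spin.

\subsubsection*{Model {\rm(a)}}
Let $\nu$ be the product of the gaussian law and the uniform law on $\mathcal Y$, so that $b=|\mathcal Y|$ works. For a unit vector $u$, take $X=\mathbf 1\{y=y_0\}\,u\cdot\xi$. Its mean given $\sigma$ is $c_1u\cdot\sigma/\sqrt N$, where $c_1=\E[\xi_1p_{\rm out}(y_0\mid\xi_1)]\ne0$. Under any prior, symmetrisation and $|X|\le|u\cdot\xi|$ give
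\[
\E e^{\lambda(X-\E X)}\le\E\cosh(2\lambda X)\le e^{2\lambda^2}.
\]
So \eqref{DV} yields $\kappa=c_1^2/8$.

\subsubsection*{Model {\rm(c)}}
With $\nu$ uniform, $b=|\mathcal Y|$ works. Pinsker's inequality, applied for each value of $(i_1,\ldots,i_p)$, gives \eqref{vis} with $\kappa=1$.

\subsubsection*{Model {\rm(d)}}
Write $Q_a(\sigma)=Q(\sigma_i,\sigma_j)$ for $a=(i,j)$, and let $\nu$ be the law of the Poisson process of intensity $da$. Then
\[
K(z\mid\sigma)=e^{\int(1-Q_a)da}\prod_{a\in z}Q_a,\qquad\int K^2d\nu=e^{\int(1-Q_a)^2da}\le e .
\]
Let $v:=\mu(Q)-\mu'(Q)$, $u:=v/6$ and $X:=\sum_{a\in Z}u_a$. Given $\sigma$, we have $\E e^X=e^{S(\sigma)}$ with $S(\sigma)=\int Q_a(\sigma)(e^{u_a}-1)\,da$ and $|S|\le2\|u\|$. By Hoeffding's lemma and $e^{u_a}-1\le u_a+u_a^2$,
\[
\ln\int e^S\,d\mu'\le\int u_a\,\mu'(Q_a)\,da+3\|u\|^2 .
\]
Hence $D(K_\mu\|K_{\mu'})\ge\int u_av_a\,da-3\|u\|^2=\|v\|^2/12$.

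In the Ising cases of (c) and (d), the product $\sigma_{i_1}\cdots\sigma_{i_p}$ is an affine function of $Q$ with slope $\pm2/\theta$. It is therefore visible with $\kappa=\theta^2/48$.

\end{document}
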